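# Accelerated Incremental Optimization for Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an incremental algorithm that minimizes a smoothed spectral risk of $n$ losses with $\tilde O(n+\sqrt{n(\kappa+\gamma)})$ loss and gradient evaluations and $\tilde O(d)$ arithmetic operations per evaluation. Here $\kappa$ and $\gamma$ are the condition numbers contributed by the losses and by the smoothing. The guarantee holds for every smoothing level and does not depend on the spectrum. It improves the $\gamma$-term of the best previous incremental bound by a factor $\sqrt n$. We also prove a lower bound that matches it, up to logarithms, over a wide range of parameters.

## 1 Introduction

The complexity of regularized empirical risk minimization (ERM),

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\ell_i(w)+\frac\mu2\|w\|^2,\tag{1}$$

is well understood. For convex $L$-smooth losses and $\kappa=L/\mu$, it takes $\tilde O(n+\sqrt{n\kappa})$ calls to the oracles $(\ell_i,\nabla\ell_i)$, and this is optimal (Lin et al., 2015; Woodworth and Srebro, 2016). Throughout, $\tilde O$ hides logarithms of the parameters and of the accuracy.

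A *spectral risk* emphasizes large losses by replacing the average with $\mathcal R_\sigma(w)=\sum_i\sigma_i\ell_{(i)}(w)$. Here $\ell_{(1)}\le\dots\le\ell_{(n)}$ are the sorted losses, and the spectrum $0\le\sigma_1\le\dots\le\sigma_n$ sums to one. Following Mehta et al. (2023), we study the smoothed objective

$$F(w)=\max_{\lambda\in\mathcal P(\sigma)}\big\{\lambda^\top\ell(w)-\nu\Omega(\lambda)\big\}+\frac\mu2\|w\|^2,\qquad \Omega(\lambda)=\tfrac12\|\lambda-\mathbf 1/n\|^2,\tag{2}$$

where the permutahedron $\mathcal P(\sigma)$ is the convex hull of the permutations of $\sigma$. For $G$-Lipschitz losses, smoothing brings a second condition number,

$$\gamma=\frac{nG^2}{\mu\nu}.$$

The main theorem of Mehta et al. (2023) shows that their LSVRG method converges linearly when $\gamma\le1/4$. Prospect (Mehta et al., 2024a) converges linearly for all $\gamma$, but its bound for large $\gamma$ is much weaker. Drago (Mehta et al., 2024b) reduces the dependence on $\gamma$ to $n\sqrt\gamma$, which is also the cost of full-batch accelerated gradient descent. The table lists these bounds with logarithms omitted.

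| Method | Condition | Oracle calls | Arithmetic per call |
|---|---|---|---|
| LSVRG | $\gamma\le1/4$ | $n+n\sigma_n\kappa$ | $d$ |
| Prospect | $\gamma=O(1)$ | $n+n\sigma_n\kappa$ | $d+n$ |
| Accelerated gradient | none | $n+n\sqrt{\kappa+\gamma}$ | $d$ |
| Drago, batch size $b$ | none | $n+bn\sigma_n\kappa+n\sqrt\gamma$ | $d+n/b$ |
| **This paper** | none | $n+\sqrt{n(\kappa+\gamma)}$ | $d$ |

We show that the factor $\sqrt n$ that sampling saves in (1) can be saved in (2) as well. For example, if $G=L=1$, $\mu=1/n$ and $\nu=n$, the number of passes over the data drops from order $\sqrt n$ to polylogarithmic. Sec. 2 gives a sampling property of the permutahedron. Sec. 3 builds the algorithm on it, Sec. 4 gives the lower bound, and Sec. 5 concludes. Complete proofs are in the appendices.

**Related work.** Drago and its extension (Mehta et al., 2025) allow general convex sets of weights, whereas our argument is specific to permutahedra. Methods that linearize the losses inside the maximum need $\tilde O(n+n\sqrt\kappa)$ calls for any $\nu$, but each iteration solves an instance of (2) with linear losses (Lan and Zhang, 2023). For linear losses, the method of Balamurugan and Bach (2016) takes time $\tilde O(nd+\sqrt{nd(n+d)\gamma})$. Ours matches this for $d\ge n$ and improves its second term for $d\ll n$. Unsmoothed spectral risks are treated by SOREL (Ge and Jiang, 2025), and the maximum loss by Carmon et al. (2021).

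We borrow several ideas. The inner loop follows stochastic dual coordinate ascent (SDCA; Shalev-Shwartz and Zhang, 2013), written with lower models as in Mairal (2015). The outer loop is an accelerated proximal point method, as in Shalev-Shwartz and Zhang (2016) and Lin et al. (2015). For a sum constraint with bounds, Necoara and Patrascu (2014) analyze random pair updates, at a rate involving $n^2$, and Ramesh et al. (2023) analyze full-gradient steps penalized in the $\ell_1$ norm. Our sampler draws on dyadic comparisons from sortedness testing (Ergün et al., 2000) and on multilevel batch sizes (Levy et al., 2020). The main new ingredient is Proposition 1.

## 2 Spectral Risk Measures

This section shows that any move inside $\mathcal P(\sigma)$ is, up to scale, the mean of a random feasible move that touches few coordinates.

**Notation.** Let $n\ge2$ and $J=\lceil\log_2n\rceil$. Unmarked norms are Euclidean. We write $\lambda(S)=\sum_{i\in S}\lambda_i$ and $\Theta_\lambda(t)=\sum_i(\lambda_i-t)_+$.

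**Majorization.** For $\lambda\in\mathbb R^n$ with $\lambda([n])=1$, the following are equivalent (Marshall et al., 2011):

- $\lambda\in\mathcal P(\sigma)$;
- for each $S\subseteq[n]$, $\lambda(S)$ is at most the sum of the $|S|$ largest entries of $\sigma$;
- the *slack* $s(t):=\Theta_\sigma(t)-\Theta_\lambda(t)$ is non-negative for all $t\in\mathbb R$.

**Exchanges.** Fix $\lambda\in\mathcal P(\sigma)$. For disjoint $U,D\subseteq[n]$, the feasible ways to move weight from $D$ to $U$ form the polytope

$$\mathcal E(U,D)=\{\delta:\ \lambda+\delta\in\mathcal P(\sigma),\ \ \delta\ge0\text{ on }U,\ \ \delta\le0\text{ on }D,\ \ \delta=0\text{ elsewhere}\}.$$

It can happen that only one pair of examples admits a useful exchange. Uniformly drawn pairs then need order $n^2$ trials to find it, so we sample differently.

**The rank sampler.** Place the examples in the first $n$ of $2^J$ positions, in non-decreasing order of $\lambda_i$. A *window* $(A,B)$ consists of the two halves of a dyadic interval of positions, taken in either order. Its *rates* are $p\in\{1,\frac12,\frac14,\dots,1/|A|\}$, where $|A|$ counts positions.

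Draw a triple $(A,B,p)$ with probability $1/(pN)$, where $N$ is the normalizing constant. Then form $U$ from the examples in $A$ and $D$ from those in $B$, keeping each example independently with probability $p$.

There are $2^{J-j}$ dyadic intervals of length $2^j$, each with two windows and $j$ rates. Hence $N=\sum_{j=1}^J2^{J-j+1}(2^j-1)$, and

$$n\le N\le4nJ,\qquad N\cdot\mathbb E\big[|U|+|D|\big]=nJ(J+1).\tag{3}$$

**Proposition 1.** *Let $\lambda,\lambda'\in\mathcal P(\sigma)$ and $\Delta=\lambda'-\lambda$, and run the rank sampler at $\lambda$. There is a function $\hat\delta$ of the draw such that $\hat\delta\in\mathcal E(U,D)$ always, and*

$$\mathbb E\hat\delta=\frac{\Delta}{192N},\qquad \mathbb E\|\hat\delta\|_1^2\le\frac{\|\Delta\|_2^2}{8N}.$$

*Proof sketch.* View each coordinate as sweeping the interval between $\lambda_i$ and $\lambda_i'$. Match the upward and downward sweeps by their quantiles. Group the matched mass by window and by distance travelled, in such a way that each group can be rematched arbitrarily without exceeding the slack. Sample each group at the rate at which the sampled mass is about that distance. The resulting $\ell_1$ norms form a geometric series. See Appx. A. ∎

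The second bound controls an $\ell_1$ norm by an $\ell_2$ norm. It replaces the inequality $\|\Delta\|_1^2\le n\|\Delta\|_2^2$, and this is the source of the speedup. The vector $\hat\delta$ is used only in the analysis.

## 3 Stochastic Optimization Algorithms

We work under the assumptions of Mehta et al. (2023), without their lower bound on $\nu$.

**Assumption.** Each $\ell_i:\mathbb R^d\to\mathbb R$ is convex, $G$-Lipschitz and $L$-smooth, and $\mu,\nu>0$.

Let $w^*$ minimize $F$, and let $\lambda(w)$ be the maximizer in (2). It is the projection of $\mathbf 1/n+\ell(w)/\nu$ onto $\mathcal P(\sigma)$, so it is $(\sqrt nG/\nu)$-Lipschitz in $w$. Since $\nabla F(w)=\sum_i\lambda_i(w)\nabla\ell_i(w)+\mu w$, the function $F$ is $\mu(1+\kappa+\gamma)$-smooth.

**Lower models.** Write $\ell_i^w$ for the affine function tangent to $\ell_i$ at $w$. The algorithm stores weights $\lambda\in\mathcal P(\sigma)$ and, for each $i$, a convex combination $m_i$ of tangents to $\ell_i$. Thus $m_i\le\ell_i$ and $\|\nabla m_i\|\le G$, and

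$$Q(w):=\sum_i\lambda_im_i(w)-\nu\Omega(\lambda)+\frac\mu2\|w\|^2\le F(w).$$

It also maintains the vector $v=\sum_i\lambda_i\nabla m_i$.

**LSDCA algorithm.** Each stage approximately minimizes $F+\frac\beta2\|\cdot-y\|^2$ for an extrapolated center $y$. Each inner step improves either one model $m_i$ or a few weights. The parameters are

$$\beta=\max\Big\{\mu,\frac Ln,\frac{G^2}\nu\Big\},\qquad\alpha=\sqrt{\frac{\mu}{\beta+\mu}},\qquad M=18432N,\qquad T=\Big\lceil M\log\frac{48}{\alpha^3}\Big\rceil.$$

> **Algorithm 1 (LSDCA).** Set $x_0=z_0=w^{(0)}$, $\lambda=\lambda(w^{(0)})$ and $m_i=\ell_i^{w^{(0)}}$. For $k=0,1,\dots$:
>
> 1. Set $y_k=(x_k+\alpha z_k)/(1+\alpha)$. Draw $T_k$ uniformly from $\{T,\dots,T+M-1\}$.
> 2. Repeat $T_k$ times: set $w=(\beta y_k-v)/(\beta+\mu)$, perform one of the following steps with probability $1/2$ each, and update $v$.
>    - *Refresh.* Draw $i$ with probability $(1+n\lambda_i)/(2n)$. Set $m_i\leftarrow(1-\theta_i)m_i+\theta_i\ell_i^w$, where $\theta_i=1/(2+2n\lambda_i)$.
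>    - *Exchange.* Draw $(U,D)$ from the rank sampler. For $i\in U\cup D$, compute $g_i=\ell_i(w)-\nu(\lambda_i-1/n)$. Find $\delta\in\mathcal E(U,D)$ maximizing $g^\top\delta-\nu\|\delta\|_1^2$. Wherever $\delta_i>0$, set $m_i\leftarrow(\lambda_im_i+\delta_i\ell_i^w)/(\lambda_i+\delta_i)$. Then set $\lambda\leftarrow\lambda+\delta$.
> 3. Set $x_{k+1}=(\beta y_k-v)/(\beta+\mu)$ and $z_{k+1}=(1-\alpha)z_k-\alpha v/\mu$.

**LSDCA analysis.** The following is our main result.

**Theorem 2.** *For every spectrum $\sigma$ and every $\nu>0$, Algorithm 1 satisfies*

$$\mathbb E F(x_k)-F(w^*)\le2\mu(1+\kappa+\gamma)^2\,(1-\alpha/2)^k\,\|w^{(0)}-w^*\|^2.$$

*It therefore reaches $\mathbb E\|x_k-w^*\|^2\le\epsilon$ with an expected number of oracle calls at most*

$$C\Big(n+\sqrt{n(\kappa+\gamma)}\Big)\,\log^2n\ \log\Big(2+\frac{\kappa+\gamma}n\Big)\log\Big(2+\frac{(1+\kappa+\gamma)^2\|w^{(0)}-w^*\|^2}{\epsilon}\Big),\tag{4}$$

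*for an absolute constant $C$. Its expected number of arithmetic operations is $O(d+\log^4n)$ times (4).*

*Proof sketch.* The gap $F(w)-Q(w)$ has one part due to the models and one due to the weights. In expectation, a refresh gains a fraction of order $1/n$ of the first part. By Proposition 1, an exchange gains a fraction of order $1/N$ of the second. A stage thus costs $\tilde O(n)$ calls. The outer loop contracts by $1-\alpha/2$ per stage, and $1/\alpha=O(1+\sqrt{(\kappa+\gamma)/n})$. See Appx. B. ∎

When $\gamma\le1$, a simpler exchange removes the factor $\log^2n$ (Appx. B.3). The coefficient of the last logarithm in (4) then becomes $O((n+\sqrt{n\kappa})\log(2+\kappa/n))$. This is $O(n+\kappa)$, so it is of no larger order than the coefficient $n+n\sigma_n\kappa$ of LSVRG.

Since $\nu$ is unrestricted, the original risk can be minimized to any accuracy. Let $\chi^2=n\|\sigma-\mathbf 1/n\|^2$, which is at most $n\sigma_n-1$.

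**Corollary 3.** *A point whose expected suboptimality for $\mathcal R_\sigma+\frac\mu2\|\cdot\|^2$ is at most $\epsilon$ can be found with*

$$\tilde O\Big(n+\sqrt{n\kappa}+G\sqrt{n\chi^2/(\mu\epsilon)}\Big)$$

*expected oracle calls and $\tilde O(d)$ times as many expected operations.*

*Proof.* We have $\mathcal R_\sigma(w)=\max_{\lambda\in\mathcal P(\sigma)}\lambda^\top\ell(w)$, and $0\le\Omega\le\Omega(\sigma)=\chi^2/(2n)$ on $\mathcal P(\sigma)$. So the unsmoothed objective lies between $F$ and $F+\nu\chi^2/(2n)$. Take $\nu=n\epsilon/\chi^2$, or $\nu=nG^2/\mu$ if $\chi^2=0$, and minimize $F$ to accuracy $\epsilon/2$ by Theorem 2. ∎

SOREL uses $\tilde O(\kappa+nG/\sqrt{\mu\epsilon})$ calls to reach the corresponding squared distance $\epsilon/\mu$. Corollary 3 improves the $\epsilon$-term by $\sqrt{n/\chi^2}$. This factor is of order $\sqrt n$ for superquantiles, extremiles and exponential spectra with fixed parameters. For the maximum loss it gives no gain, and the method of Carmon et al. (2021) is preferable.

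**Time complexity.** An exchange must respect constraints that involve all $n$ weights, but it does not need to read them all. We count operations on real numbers and draws of standard random variables.

**Proposition 4.** *After $O(n\log^3n)$ preprocessing, a refresh costs $O(d+\log n)$ operations. An exchange with $|U|+|D|=b$, including the exact maximization, costs $O((1+b)(d+\log^4n))$ operations.*

*Proof sketch.* The set $\mathcal E(U,D)$ is a submodular base polytope, and a search tree storing the slack evaluates its rank function. A binary search over one multiplier reduces the exchange to the greedy algorithm. See Appx. C. ∎

## 4 A Lower Bound

Consider randomized algorithms that know $\sigma,\mu,\nu,G,L$ and adaptively request $(\ell_i(w),\nabla\ell_i(w))$ for arbitrary $i$ and $w$.

**Theorem 5.** *Let $\sigma=(0,\dots,0,1)$, $n\ge2$ and $\mu,\nu,G,L>0$, and let $d$ be sufficiently large. Suppose an algorithm makes at most $q$ calls and returns $\hat w$ with $\mathbb E\|\hat w-w^*\|\le\|w^*\|/25$ for all losses satisfying the Assumption. Then, for an absolute constant $c>0$,*

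$$q\ge c\Big(n+\min\big\{\sqrt{n(\kappa+\gamma)},\ n\kappa^{1/3},\ n^2\big\}\Big).$$

*Proof sketch.* We adapt the randomly indexed chain of Carmon et al. (2021), in which each of $K$ links takes order $n$ calls to find. Spreading the weight over all $K$ links costs a penalty of at most $\nu/(2K)$. As a result, the chain survives smoothing for $K$ up to order $\sqrt{\gamma/n}$. See Appx. D. ∎

Theorem 2 gives a guarantee of this form: start at $0$, and return $0$ if the number of calls exceeds 100 times its mean. So in the worst case over spectra, the oracle complexity of (2) is

$$\tilde\Theta\big(n+\sqrt{n(\kappa+\gamma)}\big)\qquad\text{whenever }\gamma\le n(1+\kappa)^{2/3}\text{ and }\kappa\le n^3.$$

For instance, $\kappa=n$ and $\gamma=n^{3/2}$ give $\tilde\Theta(n^{5/4})$, whereas Drago's bound is at least $n^{7/4}$. Some restriction on $\gamma$ is necessary, because of the $\tilde O(n+n\sqrt\kappa)$ bound recalled in Sec. 1.

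## 5 Discussion

Up to logarithms, a smoothed spectral risk can be minimized at the cost of an ordinary finite sum with condition number $\kappa+\gamma$. Our results are theoretical. The constants are large and unoptimized, and we report no experiments. LSDCA also stores $O(nd)$ numbers, where LSVRG stores $O(n+d)$. We do not determine the optimal complexity outside the range given in Sec. 4, or for each individual spectrum.

# Appendix

Appx. A proves Proposition 1 and Appx. B proves Theorem 2. Appx. C gives the implementation (Proposition 4), and Appx. D the lower bound (Theorem 5). Auxiliary notation is local to each appendix.

## A Proof of the Sampling Property

Assume $\Delta\ne0$, since otherwise $\hat\delta=0$ works. The proof has five steps.

**Step 1: coupling.** Let $\pi_+$ be the sum of the Lebesgue measures on the intervals $(\lambda_i,\lambda_i')$ with $\Delta_i>0$. Let $\pi_-$ be the sum of those on the intervals $(\lambda_j',\lambda_j)$ with $\Delta_j<0$. They have equal mass, so we can couple $x\sim\pi_+$ and $y\sim\pi_-$ by matching quantiles.

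Given $(x,y)$, choose $i$ uniformly among the upward intervals containing $x$, and $j$ uniformly among the downward intervals containing $y$. This defines a finite measure $\pi$ on quadruples $(i,x,j,y)$ with two properties.

- **(P1)** For each fixed $i$, the marginal of $x$ is Lebesgue measure on $(\lambda_i,\lambda_i')$. For each fixed $j$, that of $y$ is Lebesgue measure on $(\lambda_j',\lambda_j)$.
- **(P2)** For all $t$, $\pi(y\le t<x)\le s(t)$.

For (P2), the events $\{x>t\}$ and $\{y>t\}$ are nested under the quantile coupling. Hence

$$\pi(y\le t<x)=\big(\pi_+(t,\infty)-\pi_-(t,\infty)\big)_+=\big(\Theta_{\lambda'}(t)-\Theta_\lambda(t)\big)_+\le s(t).$$

The *scale* of a quadruple is the number $a\in2^{\mathbb Z}$ with $a/2<\max\{x-\lambda_i,\lambda_j-y\}\le a$. By (P1),

$$\int a\,d\pi\le2\int\big[(x-\lambda_i)+(\lambda_j-y)\big]d\pi=\|\Delta\|_2^2.\tag{5}$$

**Step 2: cells.** Since $i\ne j$, each quadruple has a unique window $(A,B)$ with $i$ in $A$ and $j$ in $B$. We split the quadruples of a given window and scale $a$ into at most four *cells*. Each cell has a pivot $c\in\mathbb R$ and one of two types, meaning that all its quadruples satisfy

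$$\text{type I: }\ y\le c\le x,\qquad\text{or}\qquad\text{type II: }\ \lambda_i+a/8\le c\le\lambda_j-a/8.$$

Let $c_0$ weakly separate the weights in $A$ from those in $B$. If $A$ is the upper half, then $y\le\lambda_j\le c_0\le\lambda_i\le x$, and one cell of type I suffices. Otherwise $\lambda_i\le c_0\le\lambda_j$, and we assign each quadruple to the first case that applies.

1. If $\lambda_j\ge c_0+a/4$, use type II with $c=c_0+a/8$.
2. If $\lambda_i\le c_0-a/4$, use type II with $c=c_0-a/8$.
3. If $x-\lambda_i>a/2$, then $x>c_0+a/4>\lambda_j>y$. Use type I with $c=c_0+a/4$.
4. Otherwise $\lambda_j-y>a/2$, so $y<c_0-a/4<\lambda_i<x$. Use type I with $c=c_0-a/4$.

There are countably many cells, and we discard those of measure zero.

Consider a cell $H$ with window $(A,B)$ and scale $a=a_H$. For an example $i$ in $A$ or $B$, let $\pi_i^H$ be the mass of the quadruples in $H$ that involve it. By (P1), $\pi_i^H\le a$, and so $\pi(H)\le a|A|$. Let $p_H$ be the largest rate of the window with $p_H\pi(H)\le a$. If $p_H<1$, then $p_H\pi(H)>a/2$. Call $H$ *selected* when the sampler draws the triple $(A,B,p_H)$.

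**Step 3: sampling a cell.** Condition on $H$ being selected, and write $p=p_H$. We construct random numbers $\phi_i^H\in[0,1]$ for the examples in $A$ and $B$. They vanish outside $U\cup D$ and satisfy

$$\mathbb E\phi_i^H=\frac p{24},\qquad Z_H:=\sum_{i\in A}\phi_i^H\pi_i^H=\sum_{j\in B}\phi_j^H\pi_j^H\le3a.\tag{6}$$

If $p=1$, take $\phi_i^H=1/24$. Otherwise let $X=\sum_{i\in U}\pi_i^H$, and for $i$ in $A$ put

$$\xi_i=\frac{\mathbf 1\{i\in U,\ X\le3a\}}{\mathbb P(X\le3a\mid i\in U)}.$$

The term of $X$ indexed by $i$ is at most $a$, and the other terms have total mean at most $a$. By Markov's inequality the denominator is at least $1/2$. Thus $0\le\xi_i\le2$ and $\mathbb E\xi_i=p$. The sum $\tilde X=\sum_{i\in A}\xi_i\pi_i^H$ is at most $6a$ and has mean $p\pi(H)$.

Define $\xi_j$ and $\tilde Y$ from $B$ and $D$ in the same way, and set

$$\phi_i^H=\frac{\xi_i\tilde Y}{24p\pi(H)}\quad(i\in A),\qquad\phi_j^H=\frac{\xi_j\tilde X}{24p\pi(H)}\quad(j\in B).$$

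The denominators exceed $12a$, so these numbers lie in $[0,1]$. Both sums in (6) equal $\tilde X\tilde Y/(24p\pi(H))\le3a$. The means are $p/24$ because $U$ and $D$ are independent given the triple. This proves (6).

Now define

$$\hat\delta_i=\frac18\sum_{H\text{ selected}}\phi_i^H\pi_i^H\quad(i\in A),\qquad\hat\delta_j=-\frac18\sum_{H\text{ selected}}\phi_j^H\pi_j^H\quad(j\in B),$$

with zeros elsewhere. This vector has the required signs and support, and it sums to zero.

**Step 4: feasibility.** Fix $t$. We must show that $\Theta_{\lambda+\hat\delta}(t)-\Theta_\lambda(t)\le s(t)$. Put

$$\tilde x=\lambda_i+(x-\lambda_i)/8,\qquad\tilde y=\lambda_j-(\lambda_j-y)/8.$$

For $i$ in $A$, restrict $\pi$ to the quadruples of selected cells that involve $i$, and weight those in $H$ by $\phi_i^H/8$. By (P1), the image of this measure under $\tilde x$ has density at most one. It lives on $(\lambda_i,\infty)$ and has mass $\hat\delta_i$. Its mass above $t$ is therefore at least

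$$\big(\hat\delta_i-(t-\lambda_i)_+\big)_+=(\lambda_i+\hat\delta_i-t)_+-(\lambda_i-t)_+.$$

For $j$ in $B$, the analogous image under $\tilde y$ has density at most one on $(-\infty,\lambda_j)$ and mass $|\hat\delta_j|$. Its mass above $t$ is at most

$$\min\{|\hat\delta_j|,(\lambda_j-t)_+\}=(\lambda_j-t)_+-(\lambda_j+\hat\delta_j-t)_+.$$

Summing over examples gives $\Theta_{\lambda+\hat\delta}(t)-\Theta_\lambda(t)\le\frac18\sum_{H\text{ selected}}I_H$, where

$$I_H=\int_H\big(\phi_i^H\mathbf 1\{\tilde x>t\}-\phi_j^H\mathbf 1\{\tilde y>t\}\big)d\pi=\int_H\big(\phi_j^H\mathbf 1\{\tilde y\le t\}-\phi_i^H\mathbf 1\{\tilde x\le t\}\big)d\pi.$$

The two expressions agree by (6). Let $c$ be the pivot of $H$. If $t\ge c$, the first gives $I_H\le\pi(H\cap\{\tilde x>t\})$. If $t<c$, the second gives $I_H\le\pi(H\cap\{\tilde y\le t\})$.

In a cell of type II we have $\tilde x\le c\le\tilde y$, so the applicable bound is zero. In a cell of type I we have $\tilde x\le x$, $\tilde y\ge y$ and $y\le c\le x$, so the applicable bound is at most $\pi(H\cap\{y\le t<x\})$. The cells are disjoint, so (P2) gives $\sum_HI_H\le s(t)$. Hence $\hat\delta\in\mathcal E(U,D)$.

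**Step 5: moments.** A cell $H$ is selected with probability $1/(p_HN)$. The sum of $\pi_i^H$ over all cells involving $i$ is $|\Delta_i|$. So (6) gives $\mathbb E\hat\delta_i=\Delta_i/(8\cdot24N)$.

Next, $\|\hat\delta\|_1=\frac14\sum_{H\text{ selected}}Z_H$. At most four cells of each scale are selected. Those of scale at most $a$ therefore contribute at most $4\cdot3\cdot2a=24a$ to $\sum Z_H$. Assigning each product $Z_HZ_{H'}$ to a factor of larger or equal scale, we get

$$\|\hat\delta\|_1^2\le\frac1{16}\cdot2\sum_{H\text{ selected}}24a_HZ_H=3\sum_{H\text{ selected}}a_HZ_H.$$

Given that $H$ is selected, $Z_H$ has mean $p_H\pi(H)/24$. With (5), this yields

$$\mathbb E\|\hat\delta\|_1^2\le\frac1{8N}\sum_Ha_H\pi(H)\le\frac{\|\Delta\|_2^2}{8N}.\qquad∎$$

## B LSDCA Convergence Analysis

We use the following fact twice. Suppose $\varphi\ge0$ satisfies $\varphi(y+h)\le\varphi(y)+\nabla\varphi(y)^\top h+\frac S2\|h\|^2$ for all $h$. Taking $h=-\nabla\varphi(y)/S$ gives

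$$\|\nabla\varphi(y)\|^2\le2S\varphi(y).\tag{7}$$

### B.1 Progress of the inner loop

For a center $y$ and a model $Q$, define

$$e(y,Q)=\min\big(F+\tfrac\beta2\|\cdot-y\|^2\big)-\min\big(Q+\tfrac\beta2\|\cdot-y\|^2\big).$$

The second minimum is attained at $w=(\beta y-v)/(\beta+\mu)$. Evaluating the first objective there shows that

$$0\le e(y,Q)\le F(w)-Q(w).\tag{8}$$

**Lemma 6.** *One inner step produces a model $Q^+$ with $\mathbb E\,e(y,Q^+)\le e(y,Q)-(F(w)-Q(w))/M$.*

*Proof.* The difference $Q^+-Q$ is affine with slope $v^+-v$. Minimizing a quadratic shows that the decrease of $e$, which we call the gain, is

$$(Q^+-Q)(w)-\frac{\|v^+-v\|^2}{2(\beta+\mu)}.\tag{9}$$

Let $r_i=\ell_i(w)-m_i(w)\ge0$, $g=\ell(w)-\nu(\lambda-\mathbf 1/n)$ and $\Delta=\lambda(w)-\lambda$. Expanding $\Omega$ gives

$$F(w)-Q(w)=\sum_i\lambda_ir_i+\Gamma,\qquad\Gamma:=g^\top\Delta-\tfrac\nu2\|\Delta\|^2\ge0.$$

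*Refresh.* Applying (7) to $\ell_i-m_i$ gives $\|\nabla\ell_i(w)-\nabla m_i\|^2\le2Lr_i$. Since $L/\beta\le n$, the gain is at least

$$\theta_i\lambda_ir_i(1-n\theta_i\lambda_i)\ge\theta_i\lambda_ir_i/2.$$

Index $i$ is drawn with probability $1/(4n\theta_i)$. The expected gain is thus at least $\sum_i\lambda_ir_i/(8n)$.

*Exchange.* The function $\sum_i\lambda_im_i$ changes by $\sum_{i\in U}\delta_i\ell_i^w+\sum_{j\in D}\delta_jm_j$. Its value at $w$ is at least $\delta^\top\ell(w)$, because $\delta_j\le0$ and $m_j\le\ell_j$. Its slope has norm at most $G\|\delta\|_1$. Since $G^2/\beta\le\nu$, the gain is at least

$$g^\top\delta-\frac\nu2\|\delta\|_2^2-\frac{G^2}{2\beta}\|\delta\|_1^2\ \ge\ g^\top\delta-\nu\|\delta\|_1^2.\tag{10}$$

The algorithm maximizes the right side over $\mathcal E(U,D)$. This set is convex and contains $0$. It therefore contains $\hat\delta/48$, where $\hat\delta$ comes from Proposition 1 with $\lambda'=\lambda(w)$. The expected gain is at least

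$$\frac{g^\top\Delta}{48\cdot192N}-\frac{\nu\|\Delta\|^2}{48^2\cdot8N}=\frac{\Gamma}{9216N}.$$

Averaging the two cases and using $N\ge n$ proves the lemma. ∎

Let $Q_k$ be the model at the start of stage $k$, and put

$$e_k=e(y_k,Q_k),\qquad\varepsilon_k=F(x_{k+1})-Q_{k+1}(x_{k+1}).$$

Condition on the start of the stage, and imagine its inner loop continuing indefinitely. By Lemma 6 and (8), the mean of $e$ after $T$ steps is at most $(1-1/M)^Te_k$. Summing Lemma 6 over the next $M$ steps shows that the average of their expected gaps is at most that mean. Since $T_k$ is uniform and independent of the steps,

$$\mathbb E\varepsilon_k\le\frac{\alpha^3}{48}\,\mathbb Ee_k.\tag{11}$$

### B.2 Proof of the main result

Define $\Phi_k=F(x_k)-F(w^*)+\frac\mu2\|z_k-w^*\|^2$.

**Lemma 7.** *We have $\Phi_{k+1}\le(1-\alpha)\Phi_k+\varepsilon_k$ and $e_{k+1}\le8\alpha^{-2}(\Phi_k+\varepsilon_k)$.*

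*Proof.* Write $Q=Q_{k+1}$, $x^+=x_{k+1}$ and $p=\nabla Q(x^+)=\beta(y_k-x^+)$. The minimizer of $Q$ is $r=-v/\mu=x^+-p/\mu$. Since $z_{k+1}=(1-\alpha)z_k+\alpha r$,

$$\|z_{k+1}-w^*\|^2=(1-\alpha)\|z_k-w^*\|^2+\alpha\|r-w^*\|^2-\alpha(1-\alpha)\|z_k-r\|^2.$$

The function $Q$ is quadratic with Hessian $\mu I$, and $Q\le F$. Therefore

$$\begin{aligned}
\tfrac\mu2\|r-w^*\|^2&\le F(w^*)-Q(x^+)+\|p\|^2/(2\mu),\\
\tfrac\mu2\|z_k-r\|^2&\ge p^\top(z_k-x^+)+\|p\|^2/(2\mu),\\
Q(x^+)&\le F(x_k)-p^\top(x_k-x^+).
\end{aligned}$$

Combining these with $F(x^+)=Q(x^+)+\varepsilon_k$ gives

$$\Phi_{k+1}\le(1-\alpha)\Phi_k+\varepsilon_k+\frac{\alpha^2}{2\mu}\|p\|^2-(1-\alpha)\,p^\top\big(x_k+\alpha z_k-(1+\alpha)x^+\big).$$

The vector in parentheses equals $(1+\alpha)p/\beta$, and $(1-\alpha^2)/\beta=\alpha^2/\mu$. The last two terms thus sum to $-\alpha^2\|p\|^2/(2\mu)$, which proves the first claim.

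For the second claim, let $\varphi(y)=e(y,Q)\ge0$. It is a difference of two Moreau envelopes, each convex and $\beta$-smooth. So it satisfies the hypothesis of (7) with $S=\beta$. Young's inequality, (7) and (8) then give

$$e_{k+1}\le2\varphi(y_k)+\beta\|y_{k+1}-y_k\|^2\le2\varepsilon_k+\beta\|y_{k+1}-y_k\|^2.$$

Both $x_k$ and $z_k$ are within squared distance $2\Phi_k/\mu$ of $w^*$, and hence so is $y_k$. Since $\beta/\mu\le\alpha^{-2}$,

$$\beta\|y_{k+1}-y_k\|^2\le4\alpha^{-2}(\Phi_{k+1}+\Phi_k)\le4\alpha^{-2}(2\Phi_k+\varepsilon_k).$$

The claim follows because $\alpha\le1$. ∎

*Proof of Theorem 2.* Let $\Psi_k=\Phi_k+\alpha^3e_k/16$. Lemma 7 and (11) give

$$\mathbb E\Psi_{k+1}\le(1-\tfrac\alpha2)\mathbb E\Phi_k+(1+\tfrac\alpha2)\frac{\alpha^3}{48}\mathbb Ee_k\le(1-\tfrac\alpha2)\mathbb E\Psi_k.$$

Let $g_0=\nabla F(w^{(0)})$. Strong convexity gives $\Phi_0\le\|g_0\|^2/\mu$. The model $Q_0$ is tangent to $F$ at $y_0=w^{(0)}$, so $e_0\le\|g_0\|^2/(2(\beta+\mu))$. By smoothness of $F$,

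$$\Psi_0\le2\|g_0\|^2/\mu\le2\mu(1+\kappa+\gamma)^2\|w^{(0)}-w^*\|^2.$$

This proves the rate.

A stage has $O(N\log(2/\alpha))$ steps. By (3), it makes $O(n\log^2n\,\log(2/\alpha))$ calls in expectation. Moreover, $\alpha^{-2}=1+\max\{1,\kappa/n,\gamma/n\}$ and $\frac\mu2\|x_k-w^*\|^2\le F(x_k)-F(w^*)$. Together these give (4).

Initialization takes $n$ calls and one projection onto $\mathcal P(\sigma)$, which costs $O(n\log n)$ operations (Mehta et al., 2023). Proposition 4 then gives the arithmetic bound. ∎

### B.3 A variant for large smoothing parameters

Suppose $\gamma\le1$. At each step, with probability $1/n$, evaluate all losses and perform the exchange update with $\delta=(\lambda(w)-\lambda)/2$. Otherwise, refresh.

Here $nG^2/\beta\le\nu$, so the left side of (10) is at least $g^\top\delta-\nu\|\delta\|_2^2=\Gamma/2$. Lemma 6 therefore holds with $M=16n$, and a step makes at most two calls in expectation. With this $M$, the rest of the proof gives (4) without the factor $\log^2n$.

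## C Implementation

We prove Proposition 4.

**Sampling.** Keep the examples in a balanced search tree ordered by $(\lambda_i,i)$, with subtree sizes and weight sums. Changing a weight, finding the example of a given rank, and sampling from $\lambda$ each cost $O(\log n)$. A triple $(A,B,p)$ can be drawn in $O(\log^2n)$ operations, and $U,D$ are generated by geometric skips through the occupied positions. Updating one $m_i$ and its contribution to $v$ costs $O(d)$. It remains to solve the maximization in the exchange. If $U$ or $D$ is empty, its solution is $\delta=0$.

**The exchange polytope.** Let $t_1<\dots<t_K$ be the distinct entries of $\sigma$. The sum of the $k$ largest entries of $\sigma$ is $\min_r\{kt_r+\Theta_\sigma(t_r)\}$. Hence $\lambda+\delta\in\mathcal P(\sigma)$ if and only if $\delta([n])=0$ and $\delta(W)\le f(W)$ for all $W$, where

$$\begin{aligned}
f(W)&=\min_r\{|W|t_r+\Theta_\sigma(t_r)\}-\lambda(W)\\
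&=\min_r\Big\{s(t_r)+\sum_{i\in W}(t_r-\lambda_i)_++\sum_{j\notin W}(\lambda_j-t_r)_+\Big\}.
\end{aligned}$$

The function $f$ is non-negative and vanishes at $\emptyset$ and $[n]$. It is submodular, being a concave function of $|W|$ minus a modular function.

Call $W$ *admissible* for $S$ if $W\supseteq S\cap U$ and $W\cap D\subseteq S$. Let $\rho(S)$ be the minimum of $f$ over the sets admissible for $S$. If $W,W'$ are admissible for $S,S'$, then $W\cup W'$ and $W\cap W'$ are admissible for $S\cup S'$ and $S\cap S'$. So $\rho$ is submodular, with $\rho(\emptyset)=\rho([n])=0$. For each $r$, an unconstrained index can be placed on the side where it costs nothing. Therefore

$$\rho(S)=\min_r\Big\{s(t_r)+\sum_{i\in S\cap U}(t_r-\lambda_i)_++\sum_{j\in D\setminus S}(\lambda_j-t_r)_+\Big\}.\tag{12}$$

We claim that

$$\mathcal E(U,D)=\{\delta:\delta([n])=0,\ \delta(S)\le\rho(S)\text{ for all }S\}.$$

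If $\delta\in\mathcal E(U,D)$ and $W$ is admissible for $S$, the sign constraints give $\delta(S)\le\delta(W)\le f(W)$. Conversely, let $\delta$ belong to the right side. Since $\rho\le f$, we have $\lambda+\delta\in\mathcal P(\sigma)$. For $i\notin U$, $\rho(\{i\})=0$ forces $\delta_i\le0$. For $i\notin D$, $\rho([n]\setminus\{i\})=0$ forces $\delta_i\ge0$. This proves the claim.

By the greedy theorem of Edmonds (1970), a linear function is maximized over such a polytope by sorting its coefficients in decreasing order and giving each coordinate the increment of $\rho$ along that order. Only $U\cup D$ matters in (12). So the greedy algorithm needs $O(b)$ operations of two kinds on the array $(s(t_r))_r$: adding an affine function of $t_r$ to a prefix or suffix, and reading the minimum. Undoing these additions, or updating the slack after $\lambda$ changes, also takes $O(b)$ such operations.

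**Maintaining the array.** We use a variant of the hull tree of Overmars and van Leeuwen (1981). Build a balanced binary tree with leaves $t_1,\dots,t_K$, and give each node an affine tag. For a leaf $r$ below a node $V$, let $a_r^V$ be the sum of the tags from $V$ down to $r$, evaluated at $t_r$. The array is represented by $a^{\rm root}$. Define

$$\psi_V(\theta)=\min_{r\text{ below }V}(a_r^V-\theta t_r).$$

If $V$ has left and right children $V_1,V_2$ and tag $c_0+c_1t$, then

$$\psi_V(\theta)=c_0+\min\{\psi_{V_1}(\theta-c_1),\ \psi_{V_2}(\theta-c_1)\}.$$

The function $\psi_{V_1}-\psi_{V_2}$ is piecewise linear with positive slopes, so it has a unique zero $\theta_V$. We store this zero at $V$. Comparing $\theta-c_1$ with $\theta_V$ identifies a minimizing child. Thus any value $\psi_V(\theta)$, including the array minimum $\psi_{\rm root}(0)$, is found by one descent in $O(\log n)$ time.

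A prefix or suffix addition changes $O(\log n)$ tags and invalidates stored zeros along a single path. We repair these from the bottom up. Evaluating $\psi_{V_1}-\psi_{V_2}$ compares any number with the unknown $\theta_V$ in $O(\log n)$ time. We can therefore run the descents of both children at the argument $\theta_V$ in $O(\log^2n)$ time. The two leaves reached give a linear equation for $\theta_V$.

An addition thus costs $O(\log^3n)$, and a greedy call costs $O(b\log^3n)$. The initial slack is built from the zero array by $O(n)$ additions.

**The quadratic term.** On $\mathcal E(U,D)$, the norm $\|\delta\|_1=\delta(U)-\delta(D)$ is linear. By first-order optimality, $\delta$ solves the exchange if and only if it maximizes $g^\top\delta'-\tau\|\delta'\|_1$ over $\delta'\in\mathcal E(U,D)$ for $\tau=2\nu\|\delta\|_1$.

As $\tau$ varies, the greedy order changes only at the breakpoints $(g_i-g_j)/2$ with $i\in U$ and $j\in D$. The norms of the maximizers are non-increasing in $\tau$. At a breakpoint, they fill the interval between the norms of the greedy solutions just to its left and right.

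Comparing $\tau/(2\nu)$ with this interval drives a binary search over the breakpoints. If the search ends at a breakpoint, a convex combination of its two greedy solutions is optimal. Otherwise it ends in an interval without breakpoints, and the greedy solution there is optimal.

The $k$th smallest pairwise sum of two lists of length at most $b$ can be found in $O(b\log b)$ time (Johnson and Mizoguchi, 1978), so the breakpoints need not be listed. The search has $O(\log n)$ rounds, for a total cost of $O(b\log^4n)$. ∎

## D Proof of the Lower Bound

**The term $n$.** Let one uniformly chosen loss be $\pm Gw_1$, with a uniform sign, and let the others vanish. Then $\nabla F(0)\ne0$. By symmetry, $w^*$ does not depend on the chosen index and is negated when the sign flips. If $q\le n/2$, the algorithm misses this loss with probability at least $1/2$, and its output is then independent of the sign. Its mean error is at least $\|w^*\|/2$. Hence $q>n/2$.

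**Reduction.** We show that $q>nK/16$ for every even $K$ with $2\le K\le n/2$ that satisfies

$$\text{(a) }\ 256nK^2\le\kappa,\qquad\text{or}\qquad\text{(b) }\ 256K^3\le\kappa\ \text{ and }\ 128nK^2\le\gamma.$$

This suffices. Let $X=\min\{\sqrt{(\kappa+\gamma)/n},\kappa^{1/3},n\}$. If $X<64$, the bound $q>n/2$ proves the theorem. Otherwise the largest even $K\le X/32$ satisfies (a) when $\kappa\ge\gamma$, and (b) when $\kappa<\gamma$.

**Construction.** Put $k=n$ in case (a) and $k=K$ in case (b). Set $r=G/(16\mu kK)$ and $R=r\sqrt K$. In both cases,

$$\frac GL\le\frac r{16K},\qquad\frac\nu2\Big(\frac1k-\frac1n\Big)<\mu R^2.\tag{13}$$

Draw uniformly random orthonormal vectors $u_1,\dots,u_K\in\mathbb R^d$. Independently, draw uniformly random distinct indices $i_1,\dots,i_K$. Write $\xi_0=r$ and $\xi_s(w)=u_s^\top w$, and define

$$\phi_0(w)=G(\|w\|-R)_+,\qquad\phi_s(w)=\max\Big\{\phi_0(w),\ \frac G2\Big(\xi_{s-1}(w)-\xi_s(w)-\frac r{4K}\Big)\Big\}\quad(s\ge1).$$

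These functions are convex, non-negative and $G$-Lipschitz. Their Moreau envelopes

$$\bar\phi_s(w)=\min_{w'}\big\{\phi_s(w')+\tfrac L2\|w'-w\|^2\big\}$$

have the same properties and are $L$-smooth. They satisfy $\phi_s-G^2/(2L)\le\bar\phi_s\le\phi_s$. The minimizing $w'$ lies within $G/L$ of $w$, so the value and gradient of $\bar\phi_s$ at $w$ are determined by $\phi_s$ on that ball.

Set $\ell_{i_s}=\bar\phi_s$ for $s=1,\dots,K$, and $\ell_i=\bar\phi_0$ for all other $i$.

**The minimizer.** All losses vanish at $r\sum_su_s$, so $F(w^*)\le\mu R^2/2$. Uniform weights in (2) give $F(w)\ge\mu\|w\|^2/2$, so $\|w^*\|\le R$.

Suppose $\xi_s(w)\le r/2$ for some $s$. Telescoping gives $\sum_{t=1}^s\phi_t(w)\ge Gr/8$. By (13), $\sum_{t=1}^s\bar\phi_t(w)\ge3Gr/32$. Here $\mathcal P(\sigma)$ is the simplex, so we may take $\lambda$ uniform on $k$ indices that include $i_1,\dots,i_K$. This gives

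$$F(w)\ge\frac{3Gr}{32k}-\frac\nu2\Big(\frac1k-\frac1n\Big)>\frac32\mu R^2-\mu R^2\ge F(w^*).$$

Therefore $\xi_s(w^*)>r/2$ for every $s$.

**A simulated oracle.** Suppose $q\le nK/16$. The simulated oracle keeps a counter $t$, initially $0$. On a query $(i,w)$, it first increments $t$ if $t<K$ and $i=i_{t+1}$. It then answers with $\ell_i$ if $i\in\{i_1,\dots,i_t\}$, and with $\bar\phi_0$ otherwise.

Call a query point or output $w$ *bad* if $\|w\|\le7R$ and $|\xi_s(w)|>r/(16K)$ for some $s>t$. Here $t$ is the value of the counter when $w$ is chosen. Given the simulated history and $u_1,\dots,u_t$, each later $u_s$ is uniform on the unit sphere of their orthogonal complement. Its conditional second moment satisfies $\mathbb E\,\xi_s(w)^2\le\|w\|^2/(d-K)$. For large $d$, Chebyshev's inequality and a union bound show that a bad point occurs with probability at most $1/4$.

If no point is bad, all simulated answers are correct. Only a query $(i_s,w)$ with $s\ge t+2$ needs checking. It suffices to show that $\phi_s(w')=\phi_0(w')$ whenever $\|w'-w\|\le G/L$.

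- If $\|w\|\le7R$, then $\xi_{s-1}(w')-\xi_s(w')\le(2+\sqrt2)\,r/(16K)<r/(4K)$. The second term in $\phi_s$ is negative.
- If $\|w\|>7R$, then $\|w'\|\ge6R$. The second term in $\phi_s$ is at most $G\|w'\|/\sqrt2+Gr/2\le G(\|w'\|-R)$.

**Slow progress.** Extend the simulated run beyond $q$ calls by cycling through the indices. Condition on the vectors, the algorithm's randomness, and the history up to the moment the counter reaches $t$. Then $i_{t+1}$ is uniform among $n-t\ge n/2$ indices, and the answers do not depend on it until it is queried. So the next increment takes more than $n/4$ calls with conditional probability at least $1/2$.

The number of such long waits among the first $K/2$ increments stochastically dominates a $\mathrm{Binomial}(K/2,1/2)$ variable. With probability at least $1/2$ it is at least $K/4$. In that case the counter is below $K/2$ after $q$ calls.

Hence, with probability at least $1/4$, the true and simulated runs coincide, the output is not bad, and $t<K/2$. On this event, either $\|\hat w\|>7R$, or $|\xi_s(\hat w)-\xi_s(w^*)|\ge r/4$ for at least $K/2$ values of $s$. Both cases give $\|\hat w-w^*\|\ge R/\sqrt{32}$.

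Averaging over the construction, some instance satisfies

$$\mathbb E\|\hat w-w^*\|\ge\frac{R}{4\sqrt{32}}>\frac{\|w^*\|}{25}.$$

This contradicts the hypothesis, so $q>nK/16$. ∎
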